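# Short Proofs of the Divergence Formula and the Convergence Rate for Kernel Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liu, and Zhu (2007) gave two theorems on kernel quantile regression (KQR). This article proves both from first principles. (1) For a positive definite kernel matrix, and away from the event points of the solution path, the divergence of the fit equals the number of interpolated responses. The reason is that each fitted value is its own response clipped to an interval. (2) For bounded loss, under their identifiability and bracketing entropy assumptions, the excess risk has an exponential tail. The proof chains along increasing lower brackets and needs no truncation and no empirical process theorem. The constants in the entropy assumption must be restricted. We make the restriction explicit and show that the bound fails without one.

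## 1. INTRODUCTION

Quantile regression estimates the $100\tau\%$ conditional quantile of a response, $0<\tau<1$, by minimizing the check loss of Koenker and Bassett (1978),
$$\rho_\tau(r)=\max\{\tau r,(\tau-1)r\}.$$
Adding a squared reproducing kernel norm to this loss gives KQR. Li, Liu, and Zhu (2007), hereafter LLZ, established two theorems about this estimator.

Their Theorem 1 identifies the divergence $\sum_i\partial\hat f(x_i)/\partial y_i$ with the number of interpolated responses, confirming a suggestion of Koenker, Ng, and Portnoy (1994). Following Zou, Hastie, and Tibshirani (2007), they solve the linear equations of the solution path, prove that the coefficients are continuous in the data, and deduce that the active sets are locally constant. General divergence formulas have also been derived from the geometry of projections (Kato 2009; Tibshirani and Taylor 2012; Chen, Lin, and Sen 2020).

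Their Theorem 2 bounds the tail of the excess risk. Its proof slices the function class in two directions and applies a large deviation theorem of Shen and Wong (1994), which contains the main difficulty. The proofs of such $L_2$ bracketing inequalities known to us follow Ossiander (1987). They truncate each link of a chain at its own level, so that Bernstein's inequality applies, and then account for the discarded parts; see Pollard (2002) and van de Geer and Lederer (2013). The approach of Massart and Nédélec (2006) uses Talagrand's concentration inequality in addition to a maximal inequality.

This article replaces each argument by one observation.

- **Clipping.** As a function of a single observation, a sample median is that observation clipped between two order statistics of the others. A KQR fitted value has the same form, so its derivative is 0 or 1. One convex function of one variable replaces the path equations and the continuity argument.
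- **Monotone chaining.** Only a lower bound on the empirical loss is needed. Along an increasing chain of lower brackets, every link after the first is nonnegative. An average of nonnegative variables has a sub-Gaussian lower tail as soon as the second moment is finite, so there is nothing to truncate.

Several ingredients are borrowed. Koenker and Bassett (1978) observed that a response can move without affecting the fit as long as it does not cross the fit. Gibbs, Cherian, and Candès (2025) study the fit as one response varies, and their conformal cutoff corresponds to our upper clipping point. The lower-tail inequality for nonnegative variables is in Maurer (2003). Increasing chains, and the way we count their links, are standard; van de Geer and Lederer (2013, sec. 6) construct the same chain and then truncate it. Slicing by excess risk plus penalty appears in Steinwart and Christmann (2008, chap. 7). We have not seen the clipping proof of the divergence formula elsewhere, nor the remark that the signs of the links make truncation unnecessary.

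Section 2 sets up the problem. Section 3 treats the divergence and Section 4 the convergence rate. Section 5 concludes, and the Appendix contains complete proofs.

## 2. PROBLEM SETUP

Fix $\lambda>0$ and data $(x_1,y_1),\dots,(x_n,y_n)$. As in LLZ, the matrix $\mathbf K=(K(x_i,x_j))$ is assumed positive definite. KQR minimizes
$$\sum_{i=1}^n\rho_\tau\big(y_i-f(x_i)\big)+\frac1{2\lambda}\theta^\top\mathbf K\theta,\qquad f(x)=\beta_0+\frac1\lambda\sum_{j=1}^n\theta_jK(x,x_j),\tag{1}$$
over $(\beta_0,\theta)$. The criterion is convex and coercive, and it is strictly convex in $\theta$. Hence solutions exist, they share the same $\theta$, and their intercepts fill a compact interval. Let $f^-$ and $f^+$ be the solutions with the smallest and the largest intercept.

Take $\beta_0$ and the fitted values $f(x_i)$ as coordinates. The penalty then has partial derivatives $-\sum_i\theta_i$ and $\theta_i$, respectively. Thus, with $r_i=y_i-f(x_i)$, a pair $(\beta_0,\theta)$ is a solution if and only if
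$$\sum_i\theta_i=0,\qquad \tau-1\le\theta_i\le\tau,\qquad r_i>0\Rightarrow\theta_i=\tau,\qquad r_i<0\Rightarrow\theta_i=\tau-1.\tag{2}$$

The *elbow* is $\mathcal E=\{i:r_i=0\}$. Call a solution *regular* if $\tau-1<\theta_i<\tau$ for all $i\in\mathcal E$. Let $\mathcal N_\lambda$ be the set of response vectors $y$ that have no regular solution. Regularity fails when a point is entering or leaving the elbow, and it is the form in which LLZ use their hypothesis that $\lambda$ is not an event point.

## 3. THE EFFECTIVE DIMENSION OF KERNEL QUANTILE REGRESSION

The following identity holds for every $y$.

**Lemma 1.** For each $i$ there are $-\infty\le a_i\le b_i\le\infty$, not depending on $y_i$, such that
$$f^-(x_i)=\min\{b_i,\max\{a_i,y_i\}\}.\tag{3}$$

Because the intercept need not be unique, we must say what is being differentiated. If a regular solution $\hat f$ has $\mathcal E\ne\emptyset$, then any choice of solutions at neighboring response vectors is allowed. If $\mathcal E=\emptyset$, then (1) does not determine the intercept. In that case, as is implicit in LLZ, we retain $\hat f$ for as long as it remains a solution.

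**Theorem 1.** Let $\mathbf K$ be positive definite, $\lambda>0$, and $y\notin\mathcal N_\lambda$, and let $\hat f$ be a regular solution. Then $\partial\hat f(x_i)/\partial y_i=I(i\in\mathcal E)$ for each $i$, and therefore
$$\sum_{i=1}^n\frac{\partial\hat f(x_i)}{\partial y_i}=|\mathcal E|.$$

The next lemma is not used to prove the theorem. It shows that the excluded set is negligible and cannot be reduced.

**Lemma 2.** The set $\mathcal N_\lambda$ lies in a finite union of hyperplanes. At each $y\in\mathcal N_\lambda$, one of the derivatives $\partial f^\pm(x_i)/\partial y_i$ fails to exist.

## 4. ASYMPTOTIC THEORY

Let $(X_i,Y_i)$ be independent with common law $P$, and let $P_n$ be their empirical measure. Let $\mathcal F$ be a nonrandom class of measurable functions, possibly depending on $n$, with a penalty $J:\mathcal F\to[0,\infty)$. For $\lambda>0$, let $\hat f$ be any solution of
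$$\min_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n\rho_\tau\big(Y_i-f(X_i)\big)+\lambda J(f).\tag{4}$$
The true quantile function $f^*$ satisfies $\Pr(Y\le f^*(X)\mid X)=\tau$. Write
$$g_f(x,y)=\rho_\tau(y-f(x))-\rho_\tau(y-f^*(x)),\qquad e_\tau(f,f^*)=Pg_f.$$
We keep the standing normalization of LLZ that $e_\tau(f,f^*)\le1$ on $\mathcal F$. Probabilities and expectations are outer ones where necessary.

Put $J_0=\max\{J(f^*),1\}$ and $\mathcal F(k)=\{f\in\mathcal F:J(f)\le k\}$. Let $H_B(u,\mathcal F(k))$ be the logarithm of the least number of brackets $[f^l,f^u]$ with $\|f^u-f^l\|_2\le u$ that cover $\mathcal F(k)$, taken to be 0 for an empty class. All norms are those of $L_2(P)$. The assumptions are those of LLZ.

- **Assumption A.** For some $c_1>0$ and $0<\alpha\le1$, every $f\in\mathcal F$ satisfies
$$e_\tau(f,f^*)^\alpha\ge c_1E|f(X)-f^*(X)|.$$
- **Assumption B.** For positive constants $c_2,c_3,c_4$ and some $\delta_n>0$, every $k\ge1$ satisfies
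$$\int_{c_4D}^{c_3^{1/2}D^{\alpha/2}}H_B^{1/2}(u,\mathcal F(k))\,du\le c_2n^{1/2}D,\qquad D=\min\{\delta_n^2+\lambda J_0(k-1),1\}.$$

LLZ write the excess risk in Assumption A as the mean of a remainder $h_\tau$, which is the same number (see the proof of Theorem 2). They leave $c_2,c_3,c_4$ unspecified in their statement and restrict them during the proof. We record the restriction at the outset:
$$c_3\ge T\Big\{1+\frac{\tau(1-\tau)}{c_1}\Big\},\qquad J_0c_4\le\frac1{32},\qquad J_0c_2\le10^{-3},\tag{5}$$
where $T$ bounds the loss.

The following lemma is the only probabilistic tool that we need.

**Lemma 3.** Let $\epsilon_j=2^{-j}\epsilon_0>0$ for $j=0,\dots,m$, and let $\mathcal G$ be a class of functions with $\|g\|_2\le\frac32\epsilon_0$. Suppose that for each $j$ there is a set of at most $e^{H_j}$ measurable functions, all bounded below by $-T\le0$, that contains for every $g\in\mathcal G$ a function $\ell_j\le g$ with $\|g-\ell_j\|_2\le\epsilon_j$. Given $t_j>0$, put $z_j=(H_0+\dots+H_j+t_j)/n$. Then, with probability at least $1-\sum_je^{-t_j}$,
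$$\sup_{g\in\mathcal G}(P-P_n)g\le\epsilon_m+5\sum_{j=0}^m\epsilon_jz_j^{1/2}+Tz_0.\tag{6}$$

**Theorem 2.** Suppose that Assumptions A and B hold with constants satisfying (5), that $f^*\in\mathcal F$, and that $\rho_\tau(y-f(x))\le T$ on the sample space for all $f\in\mathcal F$. If $\lambda J_0\le\delta_n^2/2$, then with $c_5=c_2^2/c_3$,
$$\Pr\big(e_\tau(\hat f,f^*)\ge\delta_n^2\big)\le3.5\exp\big(-c_5n\delta_n^{2(2-\alpha)}\big)\le3.5\exp\big(-c_5n(\lambda J_0)^{2-\alpha}\big).\tag{7}$$

The last expression is the bound of LLZ. Their condition $\tau(1-\tau)>\eta$ is not needed.

**Corollary 1.** Suppose that the conditions of Theorem 2 hold for every $n$ with the same constants, and that $n(\lambda J_0)^{2-\alpha}$ is bounded away from 0. Then $E\,e_\tau(\hat f,f^*)=O(\delta_n^2)$ and $e_\tau(\hat f,f^*)=O_p(\delta_n^2)$.

We now compare (5) with the choices made in the proof of LLZ. That proof applies the entropy of $\mathcal F(k)$ to functions with $J(f)<kJ_0$, so it reads $\mathcal F(k)$ as $\{J\le kJ_0\}$. Theorem 2 covers this reading too. Replacing $(J,\lambda)$ by $(J/J_0,\lambda J_0)$ changes neither (4), $D$, nor (7), and it removes $J_0$ from (5).

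LLZ then take $c_3=4^\alpha T\{1+\tau(1-\tau)/c_1\}$ and $c_4=\epsilon/32$, where their argument requires $\epsilon<1$. Both choices satisfy the rescaled form of (5). Their $c_2$ is inherited from condition (4.7) of Shen and Wong (1994). We recall its value as $2^{-10}\epsilon^{3/2}$, which is below $10^{-3}$; none of our proofs uses this value.

To see that some restriction is unavoidable, consider any $c_4>0$ and $J_0\ge1$ with $J_0c_4\ge16$, and put $a=\min\{c_4/2,4\}$. Let $X$ and $Y$ be independent and uniform on $[0,1]$ and $[-a,a]$, and let $\tau=1/2$. Let $\mathcal F$ consist of $f^*=0$ and all functions into $[-a,a]$ that equal $a$ outside a finite set. Set $J\equiv J_0$, $\delta_n^2=a/4$, and $\lambda J_0=a/8$.

Assumption A holds with $\alpha=1$ and $c_1=1/4$. The class $\mathcal F(k)$ is empty for $k<J_0$. For $k\ge J_0$ we have $c_4D\ge2a$, and one bracket of width $2a$ covers $\mathcal F$. Thus Assumption B holds for every $n$, every $c_2$, and every $c_3\ge c_4^2$. Yet $\hat f$ interpolates the data, so $e_\tau(\hat f,f^*)=\delta_n^2$ almost surely. Hence (7) cannot hold for arbitrary constants with $c_5$ independent of $n$, and $J_0c_4$ must be bounded as in (5), up to the numerical value.

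## 5. CONCLUSION

Both theorems of LLZ follow from elementary facts. The divergence formula comes from the derivative of a clipped linear function. The risk bound comes from Markov's inequality applied along an increasing chain. Lemma 3 makes no reference to the check function, so it can be used for other losses that are bounded below and admit $L_2$ brackets.

## APPENDIX: PROOFS

### Proof of Lemma 1

Delete the $i$th loss term from (1), and let $G(u)$ be the minimum of what remains subject to $f(x_i)=u$. The function $G$ is finite and convex on $\mathbb R$ and does not involve $y_i$. A fit solves (1) exactly when $u=f(x_i)$ minimizes $G(u)+\rho_\tau(y_i-u)$ and the fit attains $G(u)$.

The right derivative $G'$ is nondecreasing and right continuous. Put
$$a_i=\inf\{u:G'(u)\ge\tau-1\},\qquad b_i=\inf\{u:G'(u)\ge\tau\}.$$
The right derivative of $G(u)+\rho_\tau(y_i-u)$ is $G'(u)-\tau+I(u\ge y_i)$. It is nonnegative exactly when $u\ge b_i$ or $u\ge\max\{a_i,y_i\}$. The least such $u$ is the smallest minimizer, which gives (3). ∎

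### Proof of Theorem 1

If $\mathcal E=\emptyset$, then $\hat f$ still satisfies (2) after a small change in $y$, and all the derivatives vanish.

Otherwise some $\theta_j$ lies strictly between its bounds. By (2), every solution has $r_j=0$, so $\hat f=f^-=f^+$ at $y$.

Suppose that $y_i=b_i$. By (3), $\hat f(x_i)=y_i$, and this value of $u$ stays optimal when $y_i$ is raised. So $\hat f$ also solves a problem in which $r_i>0$, and (2) gives $\theta_i=\tau$. This contradicts regularity. Likewise, $y_i=a_i$ would give $i\in\mathcal E$ and $\theta_i=\tau-1$.

Hence $y_i\notin\{a_i,b_i\}$. By (3), $f^-(x_i)$ has derivative 1 if $a_i<y_i<b_i$, that is, if $i\in\mathcal E$, and derivative 0 otherwise. The reflection $(y,f,\tau)\mapsto(-y,-f,1-\tau)$ gives the same for $f^+(x_i)$. Any other choice of solutions is squeezed between these two. ∎

### Proof of Lemma 2

Let $y\in\mathcal N_\lambda$. The solution is unique, since an interval of intercepts would contain one with $\mathcal E=\emptyset$, which is regular. Some $i\in\mathcal E$ has $\theta_i\in\{\tau-1,\tau\}$. Moreover $\mathcal E\neq\{i\}$, since otherwise a small shift of the intercept would preserve (2).

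Fix $\mathcal E$, $i$, and the values of $\theta_i$ and of $\theta_k$, $k\notin\mathcal E$; there are finitely many possibilities. Then $y=\beta_0\mathbf 1+\mathbf K\theta/\lambda+r$ is an affine function of $n$ parameters: $\beta_0$, the $\theta_k$ with $k\in\mathcal E\setminus\{i\}$, and the $r_k$ with $k\notin\mathcal E$. These obey the nontrivial constraint $\sum_k\theta_k=0$, so $y$ lies in a fixed hyperplane.

For the second claim, assume by reflection that $\theta_i=\tau$. By (2), the fit remains a solution when $y_i$ is raised, so (3) gives $b_i=y_i$. As in the preceding proof, $a_i=y_i$ would force $\theta_i=\tau-1$. Thus $a_i<y_i=b_i$, and (3) has a corner at $y_i$. ∎

### Proof of Lemma 3

First consider one function $W\ge-B$, where $B\ge0$ and $\|W\|_2\le\sigma$. For $z>0$, put $s=(B+\sigma z^{-1/2})^{-1}$, so that $-sW\le1$. Since $e^v\le1+v+v^2$ for $v\le1$, we have $Pe^{-sW}\le\exp(-sPW+s^2\sigma^2)$. By independence and Markov's inequality, $(P-P_n)W$ exceeds $s\sigma^2+z/s$ with probability at most $e^{-nz}$. Hence
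$$\Pr\big((P-P_n)W>2\sigma z^{1/2}+Bz\big)\le e^{-nz}.\tag{A.1}$$

For $g\in\mathcal G$, define
$$L_j=\max\{\ell_0,\dots,\ell_j\},\qquad W_0=L_0,\qquad W_j=L_j-L_{j-1}\quad(j\ge1).$$
Because $\ell_m\le L_m\le g$,
$$(P-P_n)g\le P(g-L_m)+(P-P_n)L_m\le\epsilon_m+\sum_{j=0}^m(P-P_n)W_j.$$
We have $W_0\ge-T$ and $\|W_0\|_2\le\frac52\epsilon_0$. For $j\ge1$ we have $0\le W_j\le g-\ell_{j-1}$, so $\|W_j\|_2\le2\epsilon_j$.

As $g$ varies, $W_j$ ranges over at most $e^{H_0+\dots+H_j}$ functions. Apply (A.1) to each of them with $\sigma=\frac52\epsilon_j$ and $z=z_j$, taking $B=T$ for $j=0$ and $B=0$ for $j\ge1$. The union bound gives (6). ∎

### Proof of Theorem 2

Write $e(f)=e_\tau(f,f^*)$, $\delta=\delta_n$, and $t=c_5n\delta^{2(2-\alpha)}$. Since $e(f)\le1$, we may assume that $\delta\le1$.

*Second moment.* Let $\psi=\tau-I(y\le f^*(x))$. By convexity of $\rho_\tau$, the remainder $h_\tau=g_f-\psi\cdot(f^*-f)$ is nonnegative. Given $X$, the variable $\psi$ has mean 0 and absolute mean $2\tau(1-\tau)$. Thus $Ph_\tau=e(f)$, and Assumption A and (5) yield
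$$Pg_f^2\le T\,P|g_f|\le T\big\{e(f)+2\tau(1-\tau)E|f-f^*|\big\}\le2c_3\,e(f)^\alpha.\tag{A.2}$$

*Slicing.* For $q=1,2,\dots$, let
$$A_q=\{f\in\mathcal F:\ q\delta^2\le e(f)+\lambda J(f)<(q+1)\delta^2\}.$$
If $\hat f\in A_q$, then comparing $\hat f$ with $f^*$ in (4) gives
$$(P-P_n)g_{\hat f}\ge e(\hat f)+\lambda J(\hat f)-\lambda J_0\ge q\delta^2/2.\tag{A.3}$$
Fix a nonempty $A_q$. Take $k=\lceil(q+1)\delta^2/\lambda\rceil$ and the corresponding $D$ from Assumption B. Then $A_q\subset\mathcal F(k)$. Put $M=3J_0q\delta^2$. Since $\lambda\le\delta^2$ and $J_0\ge1$,
$$(q+1)\delta^2\le\delta^2+\lambda J_0(k-1)\le M.$$
Hence $\delta^2\le D\le M$, and $e(f)\le D$ on $A_q$. With $\epsilon_0=c_3^{1/2}D^{\alpha/2}$, (A.2) gives $\|g_f\|_2\le\frac32\epsilon_0$ on $A_q$.

If $\epsilon_0<2c_4D$, then $T\le c_3<4c_4^2D$. In that case $(P-P_n)g_f\le2T<8c_4^2M<q\delta^2/2$, and (A.3) is impossible. Otherwise let $\epsilon_j=2^{-j}\epsilon_0$, and let $m$ be the last index with $\epsilon_m\ge2c_4D$. Then $\epsilon_m<4c_4M$.

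*Chaining.* Put $H_j=H_B(\epsilon_j,\mathcal F(k))$. The entropy is nonincreasing, so comparing the $j$th term below with the integral over $[\epsilon_j/2,\epsilon_j]$ in Assumption B gives
$$\sum_{j=0}^m\epsilon_jH_j^{1/2}\le2c_2n^{1/2}D.$$
To a bracket $[f^l,f^u]$ assign the function
$$\ell(x,y)=\min_{f^l(x)\le v\le f^u(x)}\rho_\tau(y-v)-\rho_\tau(y-f^*(x)).$$
Because $\rho_\tau$ is nonnegative and 1-Lipschitz, every $f$ in the bracket satisfies $-T\le\ell\le g_f\le\ell+f^u-f^l$. So Lemma 3 applies to $\{g_f:f\in A_q\}$. We use it with $t_j=(q+j)t$.

Let $S=\sum_j\epsilon_jz_j^{1/2}$. We have $(nz_j)^{1/2}\le\sum_{i\le j}H_i^{1/2}+(j+1)(qt)^{1/2}$. Also $\sum_{j\ge i}\epsilon_j\le2\epsilon_i$ and $\sum_j(j+1)\epsilon_j\le4\epsilon_0$. Therefore
$$S\le4c_2D+4\epsilon_0(qt/n)^{1/2}\le8c_2(DM)^{1/2},$$
where the last step uses $\epsilon_0^2qt/n=c_2^2D^\alpha\delta^{2(1-\alpha)}q\delta^2\le c_2^2DM$. It follows that $S\le8c_2M$ and $Tz_0\le c_3S^2/\epsilon_0^2\le64c_2^2M$. By (5), the right side of (6) is at most
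$$(4c_4+40c_2+64c_2^2)M\le3\,(.125+.04+.000064)\,q\delta^2<q\delta^2/2.$$
This is incompatible with (A.3), so $\Pr(\hat f\in A_q)\le\sum_{j\ge0}e^{-(q+j)t}$.

*Summation.* For every integer $N\ge1$, summing over $q\ge N$ gives
$$\Pr\big(e(\hat f)\ge N\delta^2\big)\le\frac{e^{-Nt}}{(1-e^{-t})^2}.\tag{A.4}$$
Take $N=1$. If $e^{-t}\le2/7$, then the right side is less than $2e^{-t}$. If not, then $3.5e^{-t}>1$. This proves the first inequality in (7), and the second follows from $\lambda J_0\le\delta^2$. ∎

### Proof of Corollary 1

Summing (A.4) over $N$ gives
$$E\,e(\hat f)\le\delta_n^2\{1+e^{-t}(1-e^{-t})^{-3}\}.$$
Here $t\ge c_5n(\lambda J_0)^{2-\alpha}$ is bounded away from 0, so the right side is $O(\delta_n^2)$. The statement in probability follows from Markov's inequality. ∎

## REFERENCES

Chen, X., Lin, Q., and Sen, B. (2020), "On Degrees of Freedom of Projection Estimators With Applications to Multivariate Nonparametric Regression," *Journal of the American Statistical Association*, 115, 173–186.

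Gibbs, I., Cherian, J. J., and Candès, E. J. (2025), "Correcting the Coverage Bias of Quantile Regression," arXiv:2511.00820.

Kato, K. (2009), "On the Degrees of Freedom in Shrinkage Estimation," *Journal of Multivariate Analysis*, 100, 1338–1352.

Koenker, R., and Bassett, G. (1978), "Regression Quantiles," *Econometrica*, 46, 33–50.

Koenker, R., Ng, P., and Portnoy, S. (1994), "Quantile Smoothing Splines," *Biometrika*, 81, 673–680.

Li, Y., Liu, Y., and Zhu, J. (2007), "Quantile Regression in Reproducing Kernel Hilbert Spaces," *Journal of the American Statistical Association*, 102, 255–268.

Massart, P., and Nédélec, É. (2006), "Risk Bounds for Statistical Learning," *The Annals of Statistics*, 34, 2326–2366.

Maurer, A. (2003), "A Bound on the Deviation Probability for Sums of Non-Negative Random Variables," *Journal of Inequalities in Pure and Applied Mathematics*, 4, Article 15.

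Ossiander, M. (1987), "A Central Limit Theorem Under Metric Entropy With $L_2$ Bracketing," *The Annals of Probability*, 15, 897–919.

Pollard, D. (2002), "Maximal Inequalities via Bracketing With Adaptive Truncation," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 38, 1039–1052.

Shen, X., and Wong, W. H. (1994), "Convergence Rate of Sieve Estimates," *The Annals of Statistics*, 22, 580–615.

Steinwart, I., and Christmann, A. (2008), *Support Vector Machines*, New York: Springer.

Tibshirani, R. J., and Taylor, J. (2012), "Degrees of Freedom in Lasso Problems," *The Annals of Statistics*, 40, 1198–1232.

van de Geer, S., and Lederer, J. (2013), "The Bernstein–Orlicz Norm and Deviation Inequalities," *Probability Theory and Related Fields*, 157, 225–250.

Zou, H., Hastie, T., and Tibshirani, R. (2007), "On the 'Degrees of Freedom' of the Lasso," *The Annals of Statistics*, 35, 2173–2192.
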